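\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}

\newcommand{\bm}{\boldsymbol}
\newcommand{\pf}[1]{\par\medskip\noindent{\bf #1.}\quad}
\newcommand{\done}{\hfill$\Box$\par\medskip}
\def\var{\mathrm{var}}
\def\tr{\mathrm{tr}}
\def\ave{\mathop{\mathrm{ave}}}
\def\U{{\bm U}}
\def\X{{\bm X}}
\def\Z{{\bm Z}}
\def\s{{\bm s}}
\def\x{{\bm x}}
\def\D{{\bf D}}
\def\I{{\bf I}}
\def\K{{\bf K}}
\def\M{{\bf M}}
\def\Y{{\bf Y}}
\def\BL{{\bf \Lambda}}
\def\bfg{{\bf \Gamma}}
\def\bms{{\bf \Sigma}}
\def\bmv{{\bm\varepsilon}}
\def\bxi{{\bm\xi}}
\def\bet{{\bm\eta}}
\def\cd{\overset{\mathcal{L}}{\longrightarrow}}

\title{\bf High Dimensional Rank Tests for Sphericity:\\
A Short Proof of Corrected Limit Theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
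Feng (2015) stated that his Spearman-type and Kendall-type statistics for
sphericity have the same normal limit for every elliptical distribution,
however the sample size $n$ and the dimension $p$ tend to infinity. This is
false in that generality. We give a short proof in every case where it is
true, under the null hypothesis and under Feng's local alternatives. Let $v_p$
be the mean square of $(r_1^2-r_2^2)/(r_1^2+r_2^2)$, where $r_1,r_2$ are
independent Mahalanobis radii. The stated limit holds for the Spearman-type
statistic if and only if $\sqrt n(v_p+1/p)\to0$, and for the Kendall-type
statistic if and only if $v_p\to0$. After division by an estimable factor, the
Kendall-type statistic needs neither condition. The proof rests on an exact
identity: the two statistics differ by an average of squares.

\vspace{0.2cm}\noindent{\bf Key words}: Elliptical distribution; Hoeffding
decomposition; Local alternative; Spatial rank; Sphericity test; U-statistic.
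\end{abstract}

\section{Introduction}

Let $\X_1,\ldots,\X_n$ be independent observations from an elliptical density
on $\mathbb R^p$ with scatter matrix $\bms_p$. The hypothesis of sphericity is
\[
H_0:\ \bms_p=\sigma\I_p\quad\text{for some }\sigma>0.
\]
For fixed $p$, John (1971) treated normal data, while Hallin and Paindaveine
(2006) and Sirki\"a et al.\ (2009) developed tests based on signs and ranks.

For growing $p$, Ledoit and Wolf (2002) and Chen, Zhang and Zhong (2010)
studied statistics of John's type. Paindaveine and Verdebout (2016) proved that
the sign statistic with known center is asymptotically normal under $H_0$, with
no relation between $n$ and $p$. Zou et al.\ (2014) allowed an estimated center
when $p=O(n^2)$. To avoid the center altogether, Feng (2015) built a
Spearman-type statistic (SR) and a Kendall-type statistic (SK) from the signs
of pairwise differences. His Theorems 1--3 assert a common normal limit, free
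of nuisance parameters, under $H_0$ and under local alternatives. The tests
also appear in Feng and Liu (2017) and Feng (2026, Section 3.5.2). Our comments
on hypotheses and proofs concern the 2015 text only.

These theorems cannot be proved as stated. Under $H_0$, the standardized SR
statistic tends to $-\infty$ for multivariate $t$ data with fixed degrees of
freedom, and also for normal data when $n/p^2\to\infty$. For the same $t$ data,
the stated variance of SK is too small. We therefore prove each of the three
theorems under an additional condition, and we show that the condition is
necessary.

The argument is also simpler. Feng expands each statistic into many sums, and
he applies the martingale central limit theorem twice, with a long calculation
under the alternative. We observe that SK minus SR is nonnegative, so Markov's
inequality reduces SR to SK and one expectation involving four observations. A
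coupling reduces the alternative to the null. Under the null, rotational
symmetry gives the leading term of SK in closed form, and one short martingale
argument finishes the proof. No lemma of Feng (2015) is used.

Several ingredients are known. The martingale treatment of degenerate
U-statistics is that of Hall (1984). Our martingale is a weighted form of the
sign statistic in Paindaveine and Verdebout (2016, Theorem 2.5), and we handle
it along the lines of Feng (2015, Lemma 3). Expanding the normalizing factor of
a spatial sign under the alternative follows Zou et al.\ (2014) and Feng
(2015). The fact that the sign of a pairwise difference has a law free of the
radial distribution is standard; see Marden (1999) and Han and Liu (2018).
Chakraborty and Chaudhuri (2017) studied the effect of a random scale on
high-dimensional spatial ranks in location problems. We have not seen the
identity (\ref{key}) or the sharp conditions elsewhere.

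\section{High-dimensional rank tests}

\subsection{The Spearman's rho-type statistic}

Write $\X_i=\bm\theta_p+\bms_p^{1/2}\bmv_i$ and $\bmv_i=r_i\s_i$, where $\s_i$
is uniform on the unit sphere and independent of the radius $r_i>0$. No moments
of $r_i$ are assumed. All limits are taken as $n\to\infty$ and
$p=p_n\to\infty$, and the radial law may change along the sequence. Put
\[
\BL=p\bms_p/\tr(\bms_p)=\I_p+\D,\qquad \delta=\tr(\D^2)/p,
\]
so that $\tr(\D)=0$ and $H_0$ means $\delta=0$. The radial law enters our
results through
\[
t_{ij}=\frac{r_i^2-r_j^2}{r_i^2+r_j^2},\qquad
v_p=E(t_{12}^2),\qquad \kappa_p=1+E(t_{12}t_{13}).
\]
Note that $v_p\to0$ exactly when $r_1/r_2\to1$ in probability.

Let $U(\x)=\x/\|\x\|$ and $\U_{ij}=U(\X_i-\X_j)$, and let $\ave$ denote the
average over ordered tuples of distinct indices. The SR statistic is
\[
\tilde Q_S=2p\ave_{i,j,k,l}\,(\U_{ij}^T\U_{kl})(\U_{kj}^T\U_{il})-1 .
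\]
Its proposed null variance is $\sigma_0^2=4(p-1)/\{n(n-1)(p+2)\}$. Our theorems
are numbered as in Feng (2015).

\begin{thm}
Under $H_0$, $\tilde Q_S/\sigma_0\cd N(0,1)$ if and only if
\begin{equation}\label{cond}
\sqrt n\,(v_p+p^{-1})\to0 .
\end{equation}
\end{thm}

This is the case $\delta=0$ of the next result, in which
\[
\sigma_1^2=\sigma_0^2+n^{-2}(8\delta+4\delta^2)
+8n^{-1}p^{-2}\{\tr(\BL^4)-p^{-1}\tr^2(\BL^2)\}
\]
is Feng's variance under the alternative.

\begin{thm}
Let $n\delta=O(1)$. Then $(\tilde Q_S-\delta)/\sigma_1\cd N(0,1)$ if and only
if (\ref{cond}) holds. If $\sqrt n(v_p+p^{-1})\to\infty$, then
$(\tilde Q_S-\delta)/\sigma_1\to-\infty$ in probability.
\end{thm}

\subsection{The Kendall's tau-type statistic}

The SK statistic is
\[
\tilde Q_K=p\ave_{i,j,k,l}\,(\U_{ij}^T\U_{kl})^2-1 .
\]

\begin{thm}
For any sequence of radial laws, the following hold.
\begin{itemize}
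\item[(i)] Under $H_0$, $\tilde Q_K/(\kappa_p\sigma_0)\cd N(0,1)$.
\item[(ii)] If $n\delta=O(1)$, then
$(\tilde Q_K-\delta)/(\kappa_p\sigma_1)\cd N(0,1)$.
\end{itemize}
In each statement, $\kappa_p$ can be replaced by $1$ if and only if $v_p\to0$.
\end{thm}

To relate the two statistics, put
\[
A_1=\sqrt p\,\U_{12}^T\U_{34},\qquad
A_2=\sqrt p\,\U_{13}^T\U_{42},\qquad
A_3=\sqrt p\,\U_{14}^T\U_{23}.
\]
Then $\tilde Q_K$ and $\tilde Q_S$ are U-statistics with kernels $A_1^2-1$ and
$-2A_1A_3-1$. Cycling the labels $2,3,4$ cycles $A_1,A_2,A_3$. Exchanging the
labels $1,2$ sends $(A_1,A_2,A_3)$ to $-(A_1,A_3,A_2)$. These two permutations
generate all the others, so the symmetrized kernels are
\[
h=\tfrac13(A_1^2+A_2^2+A_3^2)-1\qquad\text{and}\qquad
-\tfrac23(A_1A_2+A_2A_3+A_3A_1)-1 .
\]
Their difference is a square. Thus
\begin{equation}\label{key}
\tilde Q_S=\tilde Q_K-W_n,\quad\text{where $W_n$ is the U-statistic with kernel }
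w=\tfrac13(A_1+A_2+A_3)^2 .
\end{equation}

The factor $\kappa_p$ can be estimated without the center. Let
$\hat\kappa=4\ave_{i,j,k}(\U_{ij}^T\U_{ik})^2$.

\begin{coro}
If $n\delta=O(1)$, then $(\tilde Q_K-\delta)/(\hat\kappa\sigma_0)\cd N(0,1)$
for any sequence of radial laws. In particular, rejecting $H_0$ when
$\tilde Q_K>z_\alpha\hat\kappa\sigma_0$ has asymptotic level $\alpha$, where
$z_\alpha$ is the upper $\alpha$-quantile of $N(0,1)$.
\end{coro}

\section{Examples}

We evaluate the conditions in the three elliptical scenarios simulated by Feng
(2015). Throughout this section $n\delta=O(1)$. If $V_1,V_2$ are independent
$\chi^2_k$ variables, then $V_1/(V_1+V_2)$ is Beta$(k/2,k/2)$, so
$(V_1-V_2)/(V_1+V_2)$ has mean square $1/(k+1)$.

\begin{itemize}
\item[(I)] For normal data, $v_p=1/(p+1)$. The original limit for SK always
holds. The original limit for SR holds if and only if $n=o(p^2)$.
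\item[(II)] For the multivariate $t$ with a fixed number $k$ of degrees of
freedom, $r_1^2/p\cd k/\chi_k^2$. Since $t_{12}$ is bounded, $v_p\to1/(k+1)$.
\item[(III)] For $\bmv_i\sim0.8N(\bm0,\I_p)+0.2N(\bm0,9\I_p)$, the limit of
$r_1^2/p$ takes the values $1$ and $9$. Hence $v_p\to0.2048$ and
$\kappa_p\to1.1024$.
\end{itemize}

Each of (II) and (III) is therefore a counterexample to all three original
theorems. In both, the size and the local power of the SR test tend to zero. In
(III), the uncorrected SK test of nominal level $0.05$ has limiting size
$1-\Phi(z_{0.05}/1.1024)\approx0.068$.

\section{Discussion}

Lemma 1 of Feng (2015) asserts that the null value $\tau_F$ of
$E(\U_{12}^T\U_{13})$ always tends to $1/2$. With
$a_{ij}=r_i/(r_i^2+r_j^2)^{1/2}$, formula (\ref{angle}) below gives
\[
\tau_F=\tfrac12-\tfrac12E(a_{12}-a_{13})^2+o(1),
\]
whose limit is smaller than $1/2$ in (II) and (III). Even when
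$\tau_F\to1/2$, a rate is needed, because the bias of SR has to be compared
with $\sigma_0\sim2/n$. Condition (\ref{cond}) supplies that rate.

The practical aim of Feng (2015) is still attainable. By Corollary 1, the
rescaled SK test has the correct asymptotic level for all elliptical densities.
It needs no estimate of location and no relation between the rates at which $n$
and $p$ grow. We have not studied its finite-sample behavior, or alternatives
with $n\delta\to\infty$.

\section{Appendix}

\noindent{\bf Appendix A: Some useful Lemmas}

\medskip
By invariance we take $\X_i=\BL^{1/2}\bmv_i$, with $\BL$ diagonal with entries
$\lambda_l$. We write $\|\cdot\|_k$ for the $L^k$ norm and $\|\cdot\|_F$ for
the Frobenius norm. The constant $C$ may change from line to line. The notation
$Y=O_*(\epsilon)$ means that, for each fixed $k$, $\|Y\|_k\le C_k\epsilon$ for
all large $n$. Such bounds multiply, by H\"older's inequality. We use three
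standard facts.

{\it Hoeffding's decomposition} (Serfling 1980, Chapter 5). Let $T_n$ be a
U-statistic with a symmetric square integrable kernel $f$ of order four, and
write $\bar f=E(f|\X_1)$. With an absolute constant $C$,
\begin{align}
\var(T_n)&\le16n^{-1}E\bar f^2+Cn^{-2}Ef^2,\label{H1}\\
\Big\|T_n-\frac{12}{n(n-1)}\sum_{i<j}f_2(\X_i,\X_j)\Big\|_2^2
&\le Cn^{-3}Ef^2\qquad\text{if }\bar f=0,\label{H2}
\end{align}
where $f_2(\X_1,\X_2)=E(f|\X_1,\X_2)$.

{\it The martingale central limit theorem} (Hall and Heyde 1980, Chapter 3).
Let $S_n=\sum_kG_k$ be the row sums of a martingale difference array. If
$\sum_kE(G_k^2|\mathcal F_{k-1})/ES_n^2\to1$ in probability and
$\sum_kEG_k^4/(ES_n^2)^2\to0$, then $S_n/\|S_n\|_2\cd N(0,1)$.

{\it Moments on the sphere.} For a uniform unit vector $\s$, a vector $\x$ and
a symmetric matrix $\M$ with trace zero,
\begin{equation}\label{sph}
\x^T\s=O_*\Big(\frac{\|\x\|}{\sqrt p}\Big),\qquad
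\s^T\M\s=O_*\Big(\frac{\|\M\|_F}{p}\Big),\qquad
E(\s^T\M\s)^2=\frac{2\|\M\|_F^2}{p(p+2)},
\end{equation}
uniformly in $\x$ and $\M$. To see this, write a standard normal vector as
$\Z=\|\Z\|\s$, with independent factors. Then use $E\|\Z\|^{2k}\ge p^k$,
$E\|\Z\|^4=p(p+2)$, and the cumulants $2^{j-1}(j-1)!\,\tr(\M^j)$ of $\Z^T\M\Z$.

Finally, put $\tilde\s_i=U(\X_i)$, $c_{ij}=\tilde\s_i^T\tilde\s_j$ and
$\tilde a_{ij}=\|\X_i\|/(\|\X_i\|^2+\|\X_j\|^2)^{1/2}$. Then
\begin{equation}\label{rep}
\U_{ij}=\frac{\tilde a_{ij}\tilde\s_i-\tilde a_{ji}\tilde\s_j}
{(1-2\tilde a_{ij}\tilde a_{ji}c_{ij})^{1/2}},
\end{equation}
and $\U_{ij}$ lies within distance $|c_{ij}|$ of the numerator. Under $H_0$ we
have $\tilde\s_i=\s_i$ and $\tilde a_{ij}=a_{ij}$, where
$a_{ij}=r_i/(r_i^2+r_j^2)^{1/2}$ satisfies $2a_{ij}^2=1+t_{ij}$. We write
$t_i=E(t_{ij}|r_i)$, so that $Et_i=0$ and $Et_i^2=\kappa_p-1$.

\begin{lemma}\label{alt}
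Let $n\delta=O(1)$, and let $\bxi,\bet$ be independent uniform unit vectors.
Put $q(\bxi)=\bxi^T\BL\bxi$, $\tilde\bxi=U(\BL^{1/2}\bxi)$ and
$\tilde\bet=U(\BL^{1/2}\bet)$. Then
\begin{itemize}
\item[(i)] $q(\bxi)^{\pm1}=1+O_*(\sqrt{\delta/p})$;
\item[(ii)] $\sqrt p\,\tilde\bxi^T\tilde\bet
=\sqrt p\,\bxi^T\bet+O_*(\sqrt\delta)=O_*(1)$;
\item[(iii)] $A_j=O_*(1)$ for $j=1,2,3$, $Eh=\delta+o(n^{-1})$ and
$E\bar h^2=o(n^{-1})$.
\end{itemize}
\end{lemma}

\pf{Proof} (i) By (\ref{sph}), $q-1=\bxi^T\D\bxi=O_*(\sqrt{\delta/p})$. It
remains to show $q^{-1}=O_*(1)$. At most $4p\delta=o(p)$ of the $\lambda_l$ are
below $1/2$. Hence $2q$ is at least a sum of $d=\lceil p/2\rceil$ of the
$\xi_l^2$. That sum is Beta$(d/2,(p-d)/2)$, and its moment of order $-k$ is
$\prod_{j=1}^k(p-2j)/(d-2j)\to2^k$.

(ii) We have
$\tilde\bxi^T\tilde\bet=(\bxi^T\bet+\bxi^T\D\bet)/\{q(\bxi)q(\bet)\}^{1/2}$.
Minkowski's inequality gives
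$\|\D\bxi\|^2=\sum_lD_{ll}^2\xi_l^2=O_*(\delta)$. Apply (\ref{sph}) to $\bet$
given $\bxi$, and then use (i).

(iii) The matrix $\K=pE(\tilde\bet\tilde\bet^T)-\I_p$ has trace zero, and it is
diagonal by sign symmetry. By (i), uniformly in $l$,
\[
K_{ll}-D_{ll}=\lambda_lE[p\eta_l^2\{q(\bet)^{-1}-1\}]
=\lambda_l\,O(\sqrt{\delta/p}).
\]
So $\|\K-\D\|_F=O(\sqrt\delta)$, whereas $\|\D\|_F=\sqrt{p\delta}$. Now take
$\bxi=U(\bmv_1-\bmv_2)$ and $\bet=U(\bmv_3-\bmv_4)$, which are independent and
uniform. Then $A_1=\sqrt p\,\tilde\bxi^T\tilde\bet=O_*(1)$, and $A_2,A_3$ have
the same law. Also $E(A_1^2-1|\X_1,\X_2)=\tilde\bxi^T\K\tilde\bxi$. Therefore
$Eh=\|\K\|_F^2/p=\delta+o(n^{-1})$ and
$\bar h=E(\tilde\bxi^T\K\tilde\bxi|\X_1)$. By (\ref{sph}) and
$\sum_l|K_{ll}D_{ll}|=O(p\delta)$,
\[
\tilde\bxi^T\K\tilde\bxi
=q(\bxi)^{-1}\Big(\bxi^T\K\bxi+\sum_lK_{ll}D_{ll}\xi_l^2\Big)
=O_*(\sqrt{\delta/p}+\delta),
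\]
and $\sqrt{\delta/p}+\delta=o(n^{-1/2})$. \done

\begin{lemma}\label{ken}
If $n\delta=O(1)$, then $\var(\tilde Q_K)=O(n^{-2})$ and
$(\tilde Q_K-\delta)/(\kappa_p\sigma_0)\cd N(0,1)$.
\end{lemma}

\pf{Proof} Let $\tilde Q_K^0$ and $h^0$ be the statistic and the kernel
computed from the $\bmv_i$. Then $E(h^0|\X_1)=0$, and $\|h-h^0\|_2\to0$ by
Lemma \ref{alt}(ii). Lemma \ref{alt}(iii) and (\ref{H1}), applied to $h-h^0$,
give $\|\tilde Q_K-\tilde Q_K^0-\delta\|_2=o(n^{-1})$. Since $\kappa_p\ge1$ and
$n\sigma_0\to2$, we may assume $H_0$.

The matrix $\Y_i=E(\U_{ij}\U_{ij}^T|\X_i)-\I_p/p$ has trace zero and commutes
with every orthogonal map that fixes $\s_i$. Hence
\[
\Y_i=b_i(\s_i\s_i^T-\I_p/p),\qquad
(1-p^{-1})b_i=E\{(\U_{ij}^T\s_i)^2|\X_i\}-p^{-1}.
\]
Here $b_i$ depends only on $r_i$, and $|b_i|\le1$. By (\ref{rep}),
$2b_i=1+t_i+O(p^{-1/2})$ uniformly in $r_i$. So $m=Eb_i^2$ satisfies
$4m=\kappa_p+o(1)$. Given $\X_1,\X_2$, the mean of $A_1^2-1$ is zero, and the
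means of $A_2^2-1$ and $A_3^2-1$ both equal $p\,\tr(\Y_1\Y_2)$. Thus (\ref{H2})
yields
\begin{equation}\label{proj}
\Big\|\tilde Q_K-\frac{8S_n}{n(n-1)}\Big\|_2=O(n^{-3/2}),\qquad
S_k=p\sum_{i<j\le k}\tr(\Y_i\Y_j).
\end{equation}

Let $\bfg_k=\sum_{i\le k}\Y_i$ and $\mathcal F_k=\sigma(\X_1,\ldots,\X_k)$.
Then $S_k$ is a martingale with increments $G_k=pb_k\s_k^T\bfg_{k-1}\s_k$. By
(\ref{sph}),
\[
E(G_k^2|\mathcal F_{k-1})=\frac{2mp}{p+2}\|\bfg_{k-1}\|_F^2,\qquad
E(G_k^4|\mathcal F_{k-1})\le C\|\bfg_{k-1}\|_F^4 .
\]
Moreover,
\[
\|\bfg_k\|_F^2=(1-p^{-1})\sum_{i\le k}b_i^2+2S_k/p .
\]
Taking means gives $ES_k^2=k(k-1)m^2(p-1)/(p+2)\le k^2$. So $\|\bfg_k\|_F^2$
has mean at most $k$ and standard deviation at most $\sqrt k+2k/p$. It follows
that $\sum_kE(G_k^2|\mathcal F_{k-1})$ has standard deviation
$O(n^{3/2}+n^2/p)=o(ES_n^2)$, and that $\sum_kEG_k^4=O(n^3)$. The martingale
central limit theorem applies. The leading term in (\ref{proj}) has variance
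exactly $(4m\sigma_0)^2$, which proves the lemma. \done

The other two lemmas determine the order of $Ew$. Their lower bounds are needed
only for the negative assertions in the theorems.

\begin{lemma}\label{rad}
Let $L=a_{12}a_{34}-a_{14}a_{32}$. Then $v_p/3\le\kappa_p-1\le v_p/2$ and
$v_p/24\le\|L\|_2\le v_p$.
\end{lemma}

\pf{Proof} Put $\nu=\kappa_p-1$. Since $(1+t_{ij})/(1-t_{ij})=r_i^2/r_j^2$, we
have $t_{12}+t_{23}+t_{31}=-t_{12}t_{23}t_{31}$. Taking mean squares gives
$0\le3v_p-6\nu\le v_p$, which is the first claim.

Define $x,y>0$ by $x^2=(r_1^2+r_2^2)(r_3^2+r_4^2)$ and
$y^2=(r_1^2+r_4^2)(r_2^2+r_3^2)$. Then
$y^2-x^2=(r_1^2-r_3^2)(r_2^2-r_4^2)$, so
\[
L=r_1r_3\Big(\frac1x-\frac1y\Big)
=t_{13}t_{24}\,\frac{r_1r_3(r_1^2+r_3^2)(r_2^2+r_4^2)}{xy(x+y)} .
\]
The last fraction is at most one, because $r_1r_3\le\min(x,y)$ and
$(r_1^2+r_3^2)(r_2^2+r_4^2)\le x^2+y^2\le(x+y)\max(x,y)$. Hence
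$\|L\|_2\le v_p$.

For the lower bound, let
\[
N=(1+t_{12})(1+t_{34})-(1+t_{14})(1+t_{32})=4L(a_{12}a_{34}+a_{14}a_{32}).
\]
Independence and $t_{ij}=-t_{ji}$ give $E(Nt_1t_2)=\nu^2$. Since $|N|\le8|L|$
and $\|t_1t_2\|_2=\nu$, the Cauchy--Schwarz inequality gives
$\nu\le8\|L\|_2$. \done

\begin{lemma}\label{bias}
If $n\delta=O(1)$, then $\beta=Ew$ satisfies
\[
C^{-1}(v_p+p^{-1})-o(n^{-1/2})\le\sqrt\beta\le C(v_p+p^{-1})+o(n^{-1/2}).
\]
\end{lemma}

\pf{Proof} Collect the $a_{ij}$, $\tilde a_{ij}$ and $c_{ij}$ with indices at
most four into vectors $a,\tilde a\in[0,1]^{12}$ and $c\in[-1,1]^6$. By
(\ref{rep}), $A_1+A_2+A_3=\sqrt p\,F(\tilde a,c)$, where $F(a,c)$ is the sum of
\begin{equation}\label{F}
\frac{a_{12}a_{34}c_{13}+a_{21}a_{43}c_{24}-a_{12}a_{43}c_{14}-a_{21}a_{34}c_{23}}
{(1-2a_{12}a_{21}c_{12})^{1/2}(1-2a_{34}a_{43}c_{34})^{1/2}}
\end{equation}
and the two terms obtained by cycling $2,3,4$. Let $P_d(a,c)$ be the part of
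degree $d$ in the Taylor series of $F$ about $c=0$. Its coefficients are
polynomials in $a$, and $P_0=0$. We have
\[
\Big|F(\tilde a,c)-\sum_{d=1}^3P_d(a,c)\Big|
\le C\|c\|^4+C\|c\|\,\|\tilde a-a\| .
\]
If all $|c_{ij}|\le1/4$, this follows from Taylor's theorem on a compact box.
Otherwise it holds because $|F(\tilde a,c)|\le3$ and the $P_d$ are bounded.

Now $a_{ij}$ is a Lipschitz function of $\log(r_i^2/r_j^2)$, and
$\|\X_i\|^2=r_i^2q(\s_i)$. So Lemma \ref{alt} gives
\begin{equation}\label{ac}
\|\tilde a-a\|=O_*(\sqrt{\delta/p}),\qquad \|c\|=O_*(p^{-1/2}).
\end{equation}
With $z=\sqrt p\,c$, we obtain
\begin{equation}\label{R}
\begin{split}
A_1+A_2+A_3&=R+O_*(p^{-3/2}+\sqrt{\delta/p}),\\
R&=P_1(a,z)+p^{-1/2}P_2(a,z)+p^{-1}P_3(a,z).
\end{split}
\end{equation}

The vector $z$ depends only on the $\s_i$, so it is independent of $a$. Write
$\s_i=U(\Z_i)$ with standard normal $\Z_i$. The ordinary central limit theorem
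and Lemma \ref{alt}(ii) show that $z\cd N(\bm0,\I_6)$, with all moments
converging. The Gram matrix of the monomials in $z$ of degree at most three
therefore has a positive definite limit. Conditioning on $a$, we get for large
$n$
\[
ER^2\asymp E|P_1|^2+p^{-1}E|P_2|^2+p^{-2}E|P_3|^2 .
\]
Here $|P_d|$ is the Euclidean norm of the coefficients of $P_d(a,\cdot)$, and
$\asymp$ means that the ratio lies between two positive constants.

We read the coefficients from (\ref{F}). Let $a^*$ have all entries equal to
$2^{-1/2}$. Since $|a_{ij}-2^{-1/2}|\le|t_{ij}|$, we have
$E\|a-a^*\|^2\le12v_p$.
\begin{itemize}
\item The coefficient of $c_{13}$ in $P_1$ is $L$. The other five are
relabelings of $\pm L$. So $E|P_1|^2\asymp v_p^2$ by Lemma \ref{rad}.
\item Put $y_1=c_{12}+c_{34}$, $y_2=c_{13}+c_{24}$ and $y_3=c_{14}+c_{23}$.
Then
\[
4P_2(a^*,c)=(y_2-y_3)y_1+(y_3-y_1)y_2+(y_1-y_2)y_3=0 .
\]
So $E|P_2|^2\le Cv_p$.
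\item The coefficient of $c_{12}^2c_{13}$ in $P_3(a^*,c)$ is $3/16$, as only
the term (\ref{F}) contributes to it. So $C^{-1}-Cv_p\le E|P_3|^2\le C$.
\end{itemize}
Because $v_p/p\le(v_p+p^{-1})^2$ and $p\to\infty$, these bounds give
$ER^2\asymp(v_p+p^{-1})^2$. The lemma follows from (\ref{R}), since
$p^{-3/2}=o(p^{-1})$ and $\sqrt{\delta/p}=o(n^{-1/2})$. \done

\vspace{0.3cm}
\noindent{\bf Appendix B: Proof of Theorems}

\medskip
We have
$0\le\tr(\BL^4)-p^{-1}\tr^2(\BL^2)\le\|\BL^2-\I_p\|_F^2\le8p\delta+2p^2\delta^2$.
Hence, when $n\delta=O(1)$,
\begin{equation}\label{sig}
n\sigma_0\to2,\qquad n\sigma_1\to2 .
\end{equation}

\pf{Proof of Theorems 1 and 2} Assume (\ref{cond}). Then $\kappa_p\to1$ by
Lemma \ref{rad}, and $n\beta\to0$ by Lemma \ref{bias}. Since $W_n\ge0$ and
$EW_n=\beta$, Markov's inequality gives $nW_n\to0$ in probability. The normal
limit follows from (\ref{key}), (\ref{sig}) and Lemma \ref{ken}.

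For the remaining assertions, note that $0\le w\le3(1+h)$. Therefore
\[
E\bar w^2\le3\beta+3E(\bar w\bar h)
\le3\beta+\tfrac12E\bar w^2+\tfrac92E\bar h^2 .
\]
By Lemma \ref{alt}(iii), $E\bar w^2\le6\beta+o(n^{-1})$ and $Ew^2=O(1)$. Put
$T=n(\tilde Q_S-\delta)$. From (\ref{key}), (\ref{H1}) and Lemmas \ref{alt} and
\ref{ken},
\[
ET=-n\beta+o(1),\qquad \var(T)\le C(1+n\beta).
\]
By Chebyshev's inequality, $T\to-\infty$ in probability along any subsequence
on which $n\beta\to\infty$. With Lemma \ref{bias}, this proves the last
assertion of Theorem 2.

Finally, suppose that $T$ has a centered normal limit. Then $n\beta$ is
bounded, by what we have just shown. So $T$ is bounded in $L^2$ and uniformly
integrable, whence $ET\to0$. Thus $n\beta\to0$, and Lemma \ref{bias} gives
(\ref{cond}). \done

\pf{Proof of Theorem 3} Parts (i) and (ii) follow from Lemma \ref{ken} and
(\ref{sig}). The factor $\kappa_p\in[1,3/2]$ can be dropped exactly when it
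tends to one. By Lemma \ref{rad}, this is equivalent to $v_p\to0$. \done

\vspace{0.3cm}
\noindent{\bf Appendix C: Proof of the Corollary}

\pf{Proof of Corollary 1} By (\ref{rep}) and (\ref{ac}),
\begin{equation}\label{angle}
\U_{12}^T\U_{13}=a_{12}a_{13}+O_*(p^{-1/2}).
\end{equation}
Hence $E\hat\kappa=E\{(1+t_{12})(1+t_{13})\}+o(1)=\kappa_p+o(1)$. As a
U-statistic with a bounded kernel, $\hat\kappa$ has variance $O(n^{-1})$. So
$\hat\kappa/\kappa_p\to1$ in probability, and the result follows from Lemma
\ref{ken}. \done

\vspace{0.5cm}
\noindent{\bf References}

\begin{description}
\item {\sc Chakraborty, A.} and {\sc Chaudhuri, P.} (2017). Tests for
high-dimensional data based on means, spatial signs and spatial ranks.
{\it Ann. Statist.} {\bf 45}, 771--799.

\item {\sc Chen, S. X., Zhang, L. X.} and {\sc Zhong, P. S.} (2010). Tests for
high-dimensional covariance matrices. {\it J. Am. Statist. Assoc.} {\bf 105},
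810--819.

\item {\sc Feng, L.} (2015). High dimensional rank tests for sphericity.
arXiv:1502.04558.

\item {\sc Feng, L.} (2026). {\it High-Dimensional Data Analysis for
Elliptically Symmetric Distributions}. arXiv:2604.13944.

\item {\sc Feng, L.} and {\sc Liu, B.} (2017). High-dimensional rank tests for
sphericity. {\it J. Multivar. Anal.} {\bf 155}, 217--233.

\item {\sc Hall, P.} (1984). Central limit theorem for integrated square error
of multivariate nonparametric density estimators. {\it J. Multivar. Anal.}
{\bf 14}, 1--16.

\item {\sc Hall, P.} and {\sc Heyde, C. C.} (1980). {\it Martingale Limit
Theory and Its Application}. Academic Press, New York.

\item {\sc Hallin, M.} and {\sc Paindaveine, D.} (2006). Semiparametrically
efficient rank-based inference for shape. I. Optimal rank-based tests for
sphericity. {\it Ann. Statist.} {\bf 34}, 2707--2756.

\item {\sc Han, F.} and {\sc Liu, H.} (2018). ECA: High-dimensional elliptical
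component analysis in non-Gaussian distributions. {\it J. Am. Statist. Assoc.}
{\bf 113}, 252--268.

\item {\sc John, S.} (1971). Some optimal multivariate tests. {\it Biometrika}
{\bf 58}, 123--127.

\item {\sc Ledoit, O.} and {\sc Wolf, M.} (2002). Some hypothesis tests for the
covariance matrix when the dimension is large compared to the sample size.
{\it Ann. Statist.} {\bf 30}, 1081--1102.

\item {\sc Marden, J. I.} (1999). Some robust estimates of principal
components. {\it Statist. Probab. Lett.} {\bf 43}, 349--359.

\item {\sc Paindaveine, D.} and {\sc Verdebout, T.} (2016). On high-dimensional
sign tests. {\it Bernoulli} {\bf 22}, 1745--1769.

\item {\sc Serfling, R. J.} (1980). {\it Approximation Theorems of Mathematical
Statistics}. Wiley, New York.

\item {\sc Sirki\"a, S., Taskinen, S., Oja, H.} and {\sc Tyler, D. E.} (2009).
Tests and estimates of shape based on spatial signs and ranks.
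{\it J. Nonparametr. Statist.} {\bf 21}, 155--176.

\item {\sc Zou, C., Peng, L., Feng, L.} and {\sc Wang, Z.} (2014). Multivariate
sign-based high-dimensional tests for sphericity. {\it Biometrika} {\bf 101},
229--236.
\end{description}

\end{document}
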